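# Instrumental Variables with Treatment-Induced Selection: Exact Bias and Sharp Bounds without Normality

Claude

*Autonomous unpublished manuscript*

> Selecting a sample on a descendant of the treatment biases instrumental variables (IV) estimation. Elwert and Segarra [2020] computed this bias exactly for linear models with normal errors and one-sided truncation. We extend their theorem in three ways. First, their formulas hold for every selection rule, with a redefined scalar, whenever each shock has a linear regression on the selection variable. This condition is also necessary for the covariance identity behind the formulas. It is met when the shocks come from any one convolution family with finite variance, discrete or continuous. Second, we find the exact range of the bias over all such families. If a fraction $q$ of the population is truncated from one side, the IV bias is $-\lambda$ times the OLS bias, and the possible values of $\lambda$ are exactly $[0,\,2\sqrt q/(1-\sqrt q)]$. Third, IV is therefore no more biased than OLS when $q\le 1/9$, and this constant is best possible. For infinitely divisible families we prove a stronger bound, which is asymptotically attained under light truncation. The bounds follow from a variance inequality for independent variables under monotone selection.

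## 1. Introduction

An instrument that is valid in a population can be invalid in a sample selected on the treatment. The treatment is a collider between the instrument and the unobserved confounders, so selection makes them dependent (Swanson et al. 2015; Hughes et al. 2019).

Elwert and Segarra [2020, Proposition 2] quantified the resulting bias. Their model is linear with standardized normal variables, and units are retained when a selection variable $S$ exceeds $s_0$. They showed that IV converges to

$$\beta-\delta_1\delta_2\frac{\psi\gamma^2}{1-\psi\gamma^2}.$$

Here $\beta$ is the causal effect, $\delta_1\delta_2$ is the OLS bias, $\gamma$ is the effect of treatment on $S$, and $\psi$ is the derivative of the normal hazard function at $s_0$. They concluded that IV and OLS bound $\beta$, and that IV is the less biased of the two if under 29.1% of the population is truncated.

Existing work leaves two questions open. The first is how far the formula extends beyond normality. Its proof uses the moments of the truncated normal distribution (Tallis 1965). The classical selection formulas of Lawley [1943] need only linear, homoscedastic regressions on $S$, but with independent shocks these conditions force normality (see Kagan et al. 1973). Other analytic results concern binary colliders (Nguyen et al. 2019), log-additive selection (Gkatzionis et al. 2023), or bounds for discrete treatments (Kennedy et al. 2019). The second question is how large the bias can be when the analyst knows the truncated fraction but not the error distribution.

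This paper addresses both questions. We characterize the error distributions for which the normal covariance identity survives up to a scale factor, which cancels from IV and OLS (Propositions 1–3). We then determine the exact range of the bias over all convolution families (Propositions 4 and 5). The range shortens the interval between IV and OLS that contains $\beta$. It also shows that normality is optimistic under light truncation. The bias is of order $q\log(1/q)$ with normal errors, but can be of order $\sqrt q$ with Poisson errors.

The closest precedent for our bounds is in discrete probability. Fei and Ferreira Pinto [2025, Theorems 1.12 and 2.2] show that conditioning on an increasing event of probability $1-q$ leaves two increasing functions with correlation at least $-\sqrt q$. Our Lemma 1 controls $n$ variables jointly and gives their bound for a pair of coordinates. For large $n$ and small $q$, it replaces the bound $2\sqrt q$ that their inequality would yield here by the optimal $\sqrt{2q}$.

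Sections 2 and 3 define the models and estimators. Section 4 shows why the error distribution matters. Section 5 states the results, and Section 6 concludes. Proofs are in the Appendix.

## 2. Causal Graphs and Error Distributions

We consider linear acyclic structural models with constant effects. The shocks are independent, with mean zero and finite variance, and all variables are standardized in the population. The *baseline model* has the edges $Z\to T\to Y$, $T\leftarrow U\to Y$, and $T\to S$:

$$T=\pi Z+\delta_1U+\varepsilon_T,\qquad S=\gamma T+\varepsilon_S,\qquad Y=\beta T+\delta_2U+\varepsilon_Y. \tag{1}$$

Its shocks are $Z,U,\varepsilon_T,\varepsilon_S,\varepsilon_Y$, and the last three may vanish. The confounder $U$ is unobserved. We assume $\pi\gamma\neq0$ and write $\omega=\delta_2U+\varepsilon_Y$.

In any such model we can write $S=X_1+\dots+X_k$, where each *contribution* $X_i$ is a multiple of a different shock. The variances $a_i=\operatorname{Var}(X_i)>0$ sum to one, and we assume $k\ge2$. In (1), the contributions are the nonzero terms among $\gamma\pi Z$, $\gamma\delta_1U$, $\gamma\varepsilon_T$, and $\varepsilon_S$.

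**Definition 1.** A model is

- *proportional* if $E[X_i\mid S]=a_iS$ for every $i$;
- *$n$-divisible*, for an integer $n\ge2$, if each $na_i$ is an integer and each $X_i$ is distributed as the sum of $na_i$ independent copies of one random variable $\xi$;
- *$\infty$-divisible* if each $X_i$ is distributed as $L(a_i)$ for one Lévy process $L$.

A model is *divisible* if it is $n$-divisible for some $2\le n\le\infty$.

In a divisible model, the contributions aggregate different amounts of the same kind of elementary cause, whose distribution is arbitrary. Normal errors are the case in which $L$ is Brownian motion. Other examples are the binomial, Poisson, negative binomial, gamma, inverse Gaussian, and compound Poisson families. Every divisible model is proportional (Appendix 7.1). Shocks that do not contribute to $S$, such as $\varepsilon_Y$, are unrestricted.

## 3. Instrumental Variables under Selection

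Let $R=1$ indicate that a unit is retained. A *selection rule* is a measurable function $w:\mathbb R\to[0,1]$ such that $\Pr(R=1\mid\text{all shocks})=w(S)$. The retained fraction is $p=E\,w(S)>0$, and the *severity* of selection is $q=1-p$. One-sided truncation is the rule $w(s)=\mathbf 1(s\ge s_0)$.

A subscript $R$ denotes conditioning on $R=1$. We assume that the covariance matrix of $(X_1,\dots,X_k)$ among retained units is nonsingular. The probability limits of the estimators are

$$\beta_{IV}=\frac{\operatorname{Cov}_R(Z,Y)}{\operatorname{Cov}_R(Z,T)},\qquad \beta_{OLS}=\frac{\operatorname{Cov}_R(T,Y)}{\operatorname{Var}_R(T)}.$$

In the baseline model, one can also leave $\varepsilon_S$ unrestricted. To do so, take $T$ itself as the selection variable, with coefficient one and the rule $\bar w(t)=E\,w(\gamma t+\varepsilon_S)$. Definition 1 then concerns only $\pi Z$, $\delta_1U$, and $\varepsilon_T$. The severity is unchanged, and $\bar w$ is monotone if $w$ is.

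## 4. Selection Bias without Normality: Qualitative Analysis

Selection opens the path $Z\to T\leftarrow U\to Y$ under any error distribution. The graph does not, however, determine the sign or size of the resulting bias.

**Example 1.** Let $Z$ and $U$ be identically distributed on two values, with probability $\sqrt q$ on the lower one. Let $S=T=\pi Z+\delta_1U$ with $\pi,\delta_1>0$, and truncate the lowest value of $T$. The severity is $q$. Among retained units, $Z$ and $U$ have equal variances and correlation $-\sqrt q$. Hence

$$\beta_{IV}-\beta=\frac{-\delta_2\sqrt q}{\pi-\delta_1\sqrt q},\qquad \beta_{OLS}-\beta=\frac{\delta_2(\delta_1-\pi\sqrt q)}{1-2\pi\delta_1\sqrt q}.$$

When $\pi$ is just below $\delta_1\sqrt q$, both biases have the same sign and their ratio is arbitrarily large. This happens at every severity $q\in(0,1)$.

Some restriction on the errors is therefore needed, and a common shape up to scale is not enough. We will see that a common convolution family is enough. This assumption also has a testable implication. In a divisible baseline model $E[Z\mid T]=\pi T$, and selection does not change the distribution of $Z$ given $T$.

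## 5. Selection Bias without Normality: Quantitative Analysis

### 5.1 Exact Bias under Arbitrary Selection Rules

We begin with the covariance identity from which all bias formulas follow. It applies to any graph.

**Proposition 1.** *In a proportional model with any selection rule, define*

$$D=\frac{E_R(X_i-a_iS)^2}{a_i(1-a_i)},\qquad \psi=1-\frac{\operatorname{Var}_R(S)}{D}.$$

*(a) The number $D$ is positive and does not depend on $i$, and $\psi<1$. For every linear combination $A$ of the contributions and every linear combination $B$ of the shocks,*

$$\operatorname{Cov}_R(A,B)=D\,\big\{\operatorname{Cov}(A,B)-\psi\operatorname{Cov}(A,S)\operatorname{Cov}(B,S)\big\}. \tag{2}$$

*(b) If $w$ is log-concave, then $\psi\ge0$.*

*(c) Conversely, suppose that a model satisfies (2) for every nondecreasing rule, with some constants $D$ and $\psi$ that may depend on the rule. Then the model is proportional.*

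Log-concave rules include interval truncation and probit and logit selection. Linear conditional means are a familiar substitute for normality in limited dependent variable models (Chung and Goldberger 1984). The point of Proposition 1 is that homoscedasticity is not needed in addition. With independent shocks, linear regressions force all conditional covariances of the contributions given $S$ to share one factor. The average of that factor among retained units is $D$, and it cancels from every ratio.

**Proposition 2.** *In a proportional baseline model with any selection rule,*

$$\beta_{IV}=\beta-\delta_1\delta_2\frac{\psi\gamma^2}{1-\psi\gamma^2},\qquad \beta_{OLS}=\beta+\delta_1\delta_2 .$$

*If $|\gamma|<1$, the same formulas hold with $\psi=1$ in almost every stratum $S=s$ in which the estimators are defined.*

The error distribution and the selection rule thus enter only through $\psi$. Eliminating $\delta_1\delta_2$ gives

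$$\beta=\beta_{IV}+\psi\gamma^2(\beta_{OLS}-\beta_{IV}). \tag{3}$$

Since $0\le\psi<1$ for log-concave rules, both corollaries of Elwert and Segarra extend.

**Corollary 1.** *In a proportional baseline model with a log-concave rule, $\beta$ lies between $\beta_{IV}$ and $\beta_{OLS}$. If $|\gamma|<1$, the IV bias is no larger in magnitude than under exact stratification on $S$.*

In divisible models, $\psi$ can be computed explicitly. We use Kolmogorov's representation (Billingsley 1995, Section 28). If $S$ is infinitely divisible with mean zero and variance one, then its characteristic function $\varphi$ has no zeros, and $-(\log\varphi)''$ is the characteristic function of a random variable $J$.

**Proposition 3.** *In an $\infty$-divisible model, with $J$ independent of $S$,*

$$\psi=1-\operatorname{Var}_R(S)\,\frac{E\,w(S)}{E\,w(S+J)}.$$

*In an $n$-divisible model with $n<\infty$ and $S=\xi_1+\dots+\xi_n$,*

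$$\psi=1-\frac{2\operatorname{Var}_R(S)}{n\,E_R(\xi_1-\xi_2)^2}.$$

*In particular, the following formulas hold for every selection rule.*

| $S$ is an affine function of | $1-\psi$ |
|---|---|
| a normal variable | $\operatorname{Var}_R(S)$ |
| a Poisson count $N$ | $\operatorname{Var}_R(N)/E_RN$ |
| a binomial count $N$ with $n$ trials | $(n-1)\operatorname{Var}_R(N)/E_R[N(n-N)]$ |
| a gamma variable $G$ with shape $\alpha$ | $(\alpha+1)\operatorname{Var}_R(G)/E_RG^2$ |

Under one-sided truncation, the first row makes $\psi$ the derivative of the normal hazard function. This recovers Elwert and Segarra's theorem.

One of their findings does depend on normality: increasingly severe truncation need not approach stratification. Retain $G\le c$ in the last row and let $c\to0$. Then $G/c$ converges to a Beta$(\alpha,1)$ variable, so $\psi\to\alpha/(\alpha+1)<1$.

### 5.2 Sharp Bounds from the Severity of Selection

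Now suppose that the analyst knows $q$, but neither the error distribution nor the rule. Define

$$g_n(x)=\frac{1-x}{(1-x/n)^n}\quad(2\le n<\infty),\qquad g_\infty(x)=(1-x)e^x .$$

Each function decreases strictly from 1 to 0 on $[0,1]$. Let $\bar\psi_n(q)$ be the solution of $g_n(x)=1-q$.

**Proposition 4.** *In an $n$-divisible model, $2\le n\le\infty$, every monotone selection rule of severity $q$ satisfies*

$$\psi\le\bar\psi_n(q)\le\bar\psi_2(q)=\frac{2\sqrt q}{1+\sqrt q}.$$

The bound does not involve the strength of the instrument. It requires no density, no shape restriction, and no moments beyond the second. The next result shows how tight it is.

**Proposition 5.**

*(a) Fix $q\in(0,1)$. Over all divisible baseline models with $\delta_1\delta_2\ne0$ and all one-sided truncations of severity $q$, the ratio $(\beta-\beta_{IV})/(\beta_{OLS}-\beta)$ takes exactly the values in*

$$\Big[0,\ \frac{2\sqrt q}{1-\sqrt q}\Big].$$

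*(b) Fix $2\le n\le\infty$ and the variances $a_i$, which must be multiples of $1/n$ if $n<\infty$. There are $n$-divisible models with one-sided truncations of severity $q$ such that, as $q\to0$,*

$$\psi\sim\bar\psi_n(q)\sim\sqrt{\frac{2q}{1-1/n}} .$$

*(c) In $\infty$-divisible models with monotone rules, $1-\psi\ge p/e$. One-sided truncation can give $1-\psi\sim p/2$ as $p\to0$.*

The upper endpoint in (a) is attained by Example 1 with $\pi=\delta_1$. For $n=\infty$, the models in (b) use Poisson errors and exist for all values of the path parameters.

Table 1 compares the bounds with two exact cases. At 1% truncation, Poisson errors produce about twice the normal bias and nearly attain the $\infty$-divisible bound.

| Severity $q$ | Normal errors | Poisson errors, $N\le1$ retained | Bound for $n=\infty$ | Maximum over divisible models |
|---|---|---|---|---|
| 1% | 0.07 | 0.15 | 0.16 | 0.22 |
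| 5% | 0.24 | 0.36 | 0.40 | 0.58 |
| 10% | 0.40 | 0.53 | 0.64 | 0.92 |
| 25% | 0.87 | 0.96 | 1.38 | 2.00 |

*Table 1: Magnitude of IV bias relative to OLS bias under one-sided truncation, with $\gamma=1$.*

Combining (3) with Propositions 1(b) and 4 shortens the interval that contains the causal effect.

**Corollary 2.** *In an $n$-divisible baseline model with a monotone, log-concave rule, $\beta$ lies between*

$$\beta_{IV}\qquad\text{and}\qquad \beta_{IV}+\gamma^2\,\bar\psi_n(q)\,(\beta_{OLS}-\beta_{IV}).$$

An analyst who knows neither $\gamma$ nor $n$ can use $\gamma^2=1$ and $n=2$. At 5% truncation, the resulting interval is 37% as long as the interval between IV and OLS. For $n=\infty$ the figure is 29%.

The bounds also guide the choice of estimator. By Proposition 2, IV is no more biased than OLS whenever $\psi\gamma^2\le1/2$, including when $\psi$ is negative.

**Corollary 3.** *In an $n$-divisible baseline model with a monotone rule, $|\beta_{IV}-\beta|\le|\beta_{OLS}-\beta|$ whenever $q\le1-g_n(1/2)$. In particular:*

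*(a) The condition $q\le1/9$ suffices in every divisible model, and no larger constant does.*

*(b) The condition $q\le1-\sqrt e/2\approx0.176$ suffices in every $\infty$-divisible model.*

Optimality in (a) follows from Proposition 5(a). We do not claim that the constant in (b) is optimal. The Poisson example in Appendix 7.4 has $\psi>1/2$ as soon as $q>1-2/e\approx0.264$, so the best constant lies between $1-\sqrt e/2$ and $1-2/e$. In particular, the 29.1% rule for normal errors fails for Poisson errors.

### 5.3 Selection on a Mediator or on the Confounder

Identity (2) also covers the other graphs that Elwert and Segarra study. Suppose that the model is proportional and that every shock entering $Z$ or $T$ contributes to $S$. Whenever the denominator is nonzero,

$$\beta_{IV}=\frac{\operatorname{Cov}(Z,Y)-\psi\operatorname{Cov}(Z,S)\operatorname{Cov}(S,Y)}{\operatorname{Cov}(Z,T)-\psi\operatorname{Cov}(Z,S)\operatorname{Cov}(S,T)},$$

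and $\beta_{OLS}$ is obtained by replacing $Z$ with $T$.

For example, adding an edge $S\to Y$ with parameter $\tau$ to (1) adds $\gamma\tau(1-\psi)/(1-\psi\gamma^2)$ to both limits in Proposition 2. Adding instead an edge $U\to S$ with parameter $\delta_3$ gives

$$\beta_{IV}=\beta-\frac{\psi\gamma\delta_2(\gamma\delta_1+\delta_3)}{1-\psi\gamma(\gamma+\delta_1\delta_3)}.$$

Propositions 3 and 4 do not depend on the graph. They supply the value of $\psi$, or an upper bound on it, for sensitivity analysis in these models.

### 5.4 Selection with Unrestricted Errors

Without any restriction on the errors, severity still bounds the bias, but the bound now depends on the strength of the instrument.

**Proposition 6.** *Consider the baseline model with arbitrary independent shocks and a monotone rule. If $r=\operatorname{Corr}_R(Z,T)\neq0$, then*

$$|\beta_{IV}-\beta|\le\frac{\sqrt q}{|r|}\sqrt{\frac{\operatorname{Var}_R(\omega)}{\operatorname{Var}_R(T)}} .$$

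*Equality holds in Example 1 when $\varepsilon_Y=0$.*

This is an IV version of Fei and Ferreira Pinto's correlation bound. The factor $1/|r|$ cannot be removed in general, whereas the bounds of Section 5.2 do not contain it.

## 6. Conclusion

We draw three conclusions. First, the exact formulas for treatment-induced selection bias rest on linear regressions of the shocks on the selection variable. Normality and one-sided truncation serve only to fix the value of one scalar.

Second, when the shocks share a convolution family, the truncated fraction alone bounds that scalar. Under one-sided truncation, the IV bias is then between zero and $2\sqrt q/(1-\sqrt q)$ times the OLS bias, with the opposite sign, and every value in this range occurs.

Third, sensitivity analyses that assume normality can understate the bias by an arbitrarily large factor when truncation is light. Corollary 2 gives a replacement that is valid across convolution families. The exact worst case for infinitely divisible errors at a fixed severity remains open.

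## 7. Appendix

### 7.1 Proof of the Exact Bias Expressions

Let $\varphi_j$ be the characteristic function of $X_j$, and let $\varphi=\prod_j\varphi_j$. These functions are twice continuously differentiable. Following the classical method of Kagan et al. [1973], we express regressions through Fourier transforms. By uniqueness of these transforms, proportionality is equivalent to

$$\varphi_j'\prod_{l\ne j}\varphi_l=a_j\varphi'\qquad\text{for all }j. \tag{4}$$

In a divisible model, $\varphi_j=\chi^{na_j}$ or $\varphi_j=e^{a_j\eta}$ for a common function $\chi$ or $\eta$. Differentiation then gives (4), so divisible models are proportional.

*Proof of Proposition 1(a).* For $j\ne m$, put

$$h_{jm}(t)=\frac{E[X_jX_me^{\mathrm itS}]}{a_ja_m}=-\frac{\varphi_j'(t)\varphi_m'(t)}{a_ja_m}\prod_{l\ne j,m}\varphi_l(t).$$

Multiplying (4) for $j$ by (4) for $m$ gives

$$\varphi\,h_{jm}=-(\varphi')^2. \tag{5}$$

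So all the $h_{jm}$ agree wherever $\varphi\ne0$.

Suppose instead that $\varphi$ vanishes on an open interval. The interval is covered by the finitely many closed sets $\{\varphi_l=0\}$, so some $\varphi_l$ vanishes on an open subinterval. There $\varphi_l'=0$ too, and every $h_{jm}$ is zero. The $h_{jm}$ therefore agree on a dense set, and by continuity they agree everywhere. Hence there is one integrable variable $H(S)$ such that

$$E[X_iX_j\mid S]=a_ia_jH(S)\qquad\text{for all }i\ne j. \tag{6}$$

Selection does not change conditional distributions given $S$. Put $v=\operatorname{Var}_R(S)$ and $C=(E_RS)^2-E_RH(S)$. Then $\operatorname{Cov}_R(X_i,X_j)=-Ca_ia_j$ for $i\neq j$, and $\operatorname{Cov}_R(X_i,S)=a_iv$. Subtracting the off-diagonal terms from $\operatorname{Cov}_R(X_i,S)$ gives the diagonal terms, so

$$\operatorname{Cov}_R(X_i,X_j)=D\,a_i\mathbf 1(i=j)-Ca_ia_j,\qquad D:=v+C=E_R[S^2-H(S)]. \tag{7}$$

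We have not used nonsingularity so far.

By (7), $X_i-a_iS$ has retained variance $Da_i(1-a_i)$, and its retained mean is zero. So $D$ is the number defined in the proposition. Nonsingularity gives $D>0$ and $v>0$, whence $\psi<1$ and $C=D\psi$. Bilinearity yields (2) when $A$ and $B$ are combinations of contributions. A shock that does not contribute to $S$ is independent of $(X_1,\dots,X_k,R)$. Adding a multiple of it to $B$ changes neither side of (2). ∎

*Proof of Proposition 1(b).* We use the standard symmetrization argument of total positivity (Karlin 1968). Let $X=X_1$ and $V=S-X_1$, and let $(X',V')$ be an independent copy in the population. Exchanging $V$ and $V'$ shows that

$$4p^2\operatorname{Cov}_R(X,V)=E\Big[(X-X')(V-V')\big\{w(X+V)w(X'+V')-w(X+V')w(X'+V)\big\}\Big].$$

If $(X-X')(V-V')>0$, the points $X+V'$ and $X'+V$ lie between $X+V$ and $X'+V'$ and have the same sum. Log-concavity then makes the term in braces nonpositive. If the product is negative, the two pairs of points exchange roles. Thus $\operatorname{Cov}_R(X,V)\le0$. By (2), this covariance equals $-D\psi a_1(1-a_1)$, so $\psi\ge0$. ∎

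*Proof of Proposition 1(c).* Let $f(S)=E[X_i-a_iS\mid S]$. Then $Ef(S)=E[Sf(S)]=0$. Identity (2) gives $\operatorname{Cov}_R(f(S),S)=0$, that is,

$$E[w]\,E[wSf]-E[wf]\,E[wS]=0.$$

Take $w=\{1+\epsilon\mathbf 1(S\ge s)\}/2$ with $\epsilon\in[0,1]$. The left side is a polynomial in $\epsilon$ with linear coefficient $E[Sf(S)\mathbf 1(S\ge s)]/4$. This coefficient vanishes for every $s$, so $Sf(S)=0$ almost surely. Hence $f(S)=0$ almost surely on $\{S\ne0\}$. Since $Ef(S)=0$, the same holds on $\{S=0\}$. ∎

*Proof of Proposition 2.* In (1), $\operatorname{Cov}(Z,S)=\pi\gamma$, $\operatorname{Cov}(T,S)=\gamma$, and $\operatorname{Cov}(\omega,S)=\gamma\delta_1\delta_2$. By (2),

$$\operatorname{Cov}_R(Z,\omega)=-D\psi\pi\gamma^2\delta_1\delta_2,\qquad \operatorname{Cov}_R(Z,T)=D\pi(1-\psi\gamma^2),$$

$$\operatorname{Cov}_R(T,\omega)=D\delta_1\delta_2(1-\psi\gamma^2),\qquad \operatorname{Var}_R(T)=D(1-\psi\gamma^2).$$

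Taking ratios gives both formulas. For stratification, (6) and $\operatorname{Cov}(X_i,S\mid S)=0$ give

$$\operatorname{Cov}(X_i,X_j\mid S)=\{S^2-H(S)\}\{a_i\mathbf 1(i=j)-a_ia_j\}.$$

This has the form (2) with $\psi=1$, so the same calculation applies. ∎

The quantities $D$ and $\psi$ depend only on $w$ and the distribution of the contributions. In a divisible model we may therefore realize each $X_i$ as a sum of independent *pieces*, namely copies of $\xi$ or increments of $L$. The pieces satisfy (4), and hence (7). Summing (7) over the pieces of each $X_i$ shows that the constants $D$ and $C$ are the same for the pieces as for the contributions.

*Proof of Proposition 3.* For $n=\infty$, equation (5) gives

$$E\big[\{S^2-H(S)\}e^{\mathrm itS}\big]=-\varphi''+\frac{(\varphi')^2}{\varphi}=-\varphi\,(\log\varphi)''=Ee^{\mathrm it(S+J)}.$$

By uniqueness of Fourier transforms, $E[\{S^2-H(S)\}w(S)]=E\,w(S+J)$. So (7) gives $D=E\,w(S+J)/p$.

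For finite $n$, the pieces have variance $1/n$ and equal retained means. Equation (7) for the pieces gives $E_R(\xi_1-\xi_2)^2=2D/n$.

The table follows case by case.

- *Normal.* Here $J=0$.
- *Poisson with mean $\mu$.* Adding $J$ replaces $N$ by $N+1$. Since $Ef(N+1)=E[Nf(N)]/\mu$, we get $D=E_RN/\mu$. Also $v=\operatorname{Var}_R(N)/\mu$.
- *Binomial.* The underlying Bernoulli variables satisfy $E[(B_1-B_2)^2\mid N]=2N(n-N)/\{n(n-1)\}$.
- *Gamma, with unit scale.* Adding $J$ raises the shape from $\alpha$ to $\alpha+2$. This multiplies the density by $G^2/\{\alpha(\alpha+1)\}$, so $D=E_RG^2/\{\alpha(\alpha+1)\}$. Also $v=\operatorname{Var}_R(G)/\alpha$. ∎

### 7.2 A Variance Inequality for Monotone Selection

**Lemma 1.** *Let $\xi_1,\dots,\xi_n$ be independent real random variables, $n\ge2$. Retain a unit with probability $w(\xi_1,\dots,\xi_n)\in[0,1]$, and let $p=E\,w>0$. Suppose that, for each coordinate, $w$ is either nondecreasing or nonincreasing in that coordinate. For square-integrable $F_i=f_i(\xi_i)$, put*

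$$v=\operatorname{Var}_R\Big(\sum_iF_i\Big),\qquad u=\sum_i\operatorname{Var}_R(F_i).$$

*If $u>0$ and $\Lambda:=v/u\le1$, then*

$$p\le\Lambda\Big(1+\frac{1-\Lambda}{n-1}\Big)^{n-1}\le\Lambda e^{1-\Lambda}. \tag{8}$$

The proof fixes one coordinate at a time, as in Harris [1960]. Chang et al. [2025] use induction of this kind for upper bounds on variances over increasing sets. Here we need a lower bound.

*Proof.* The second inequality in (8) follows from $1+x\le e^x$. We prove the first together with the auxiliary statement

$$p\,(v+\theta u)\le(1+\theta/n)^n\,v\qquad\text{for all }\theta\ge0, \tag{9}$$

in which $u$ and $v$ are unrestricted. For $n=1$ we have $u=v$, so (9) holds.

*Step 1: (9) for $n-1$ implies (8) for $n$.* The case $\Lambda=1$ is trivial, so let $\Lambda<1$. Put

$$\theta=1-\Lambda,\qquad c=\Big(1+\frac{\theta}{n-1}\Big)^{n-1},\qquad F=\sum_{i<n}F_i .$$

Let $\zeta=(\xi_1,\dots,\xi_{n-1})$, let $\zeta'$ be an independent copy, and let $p_x=E\,w(\zeta,x)$. For a square-integrable function $f$ of $\zeta$, define

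$$B_x(f)=\tfrac12E\big[\{f(\zeta)-f(\zeta')\}^2w(\zeta,x)w(\zeta',x)\big]=p_x^2\operatorname{Var}_R(f\mid\xi_n=x).$$

Apply (9) to the rule $w(\cdot,x)$ and multiply by $p_x$. This gives

$$B_x(F)+\theta\sum_{i<n}B_x(F_i)\le c\,p_x\operatorname{Var}_R(F\mid\xi_n=x), \tag{10}$$

where both sides are read as zero if $p_x=0$.

For fixed $z$ and $z'$, the functions $w(z,\cdot)$ and $w(z',\cdot)$ are monotone in the same direction. Chebyshev's association inequality gives

$$E[w(z,\xi_n)w(z',\xi_n)]\ge E\,w(z,\xi_n)\,E\,w(z',\xi_n).$$

Therefore $E\,B_{\xi_n}(f)\ge p^2\operatorname{Var}_R(f)$. Average (10) over the population distribution of $\xi_n$ and divide by $p$. We obtain

$$p\,Q\le c\,v_0, \tag{11}$$

where

$$Q=\operatorname{Var}_R(F)+\theta\sum_{i<n}\operatorname{Var}_R(F_i),\qquad v_0=E_R\operatorname{Var}_R(F\mid\xi_n).$$

We next show that $v_0\le\Lambda Q$. Let $M=E_R[F\mid\xi_n]$. The law of total variance gives

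$$\operatorname{Var}_R(F)=v_0+\operatorname{Var}_R(M),\qquad v=v_0+\operatorname{Var}_R(M+F_n).$$

Because $\theta+\Lambda=1$,

$$\theta\operatorname{Var}_R(M+F_n)+\Lambda\operatorname{Var}_R(M)-\Lambda\theta\operatorname{Var}_R(F_n)=\operatorname{Var}_R(M+\theta F_n)\ge0 .$$

Using this inequality and $\Lambda u=v$, we find

$$\begin{aligned}\Lambda Q&=\Lambda v_0+\Lambda\operatorname{Var}_R(M)+\theta v-\Lambda\theta\operatorname{Var}_R(F_n)\\&\ge\Lambda v_0+\theta\{v-\operatorname{Var}_R(M+F_n)\}=v_0 .\end{aligned}$$

So (11) gives $pQ\le c\Lambda Q$. Finally, $Q>0$. Otherwise $F_1,\dots,F_{n-1}$ would be constant among retained units, and $\Lambda$ would equal 1. Hence $p\le c\Lambda$, which is (8).

*Step 2: (8) for $n$ implies (9) for $n$.* Let $\theta\ge0$ be arbitrary. If $u\le v$, then $p(v+\theta u)\le(1+\theta)v\le(1+\theta/n)^nv$. If $u>v$, then (8) gives

$$p(v+\theta u)=pu(\Lambda+\theta)\le v\,(\Lambda+\theta)\Big(1+\frac{1-\Lambda}{n-1}\Big)^{n-1}\le v\,(1+\theta/n)^n .$$

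The last step is the arithmetic-geometric mean inequality for $n$ factors whose sum is $n+\theta$. This completes the induction. ∎

### 7.3 Proof of the Bounds (Propositions 4 and 6)

*Proof of Proposition 4.* We may assume $\psi\ge0$. Split $S$ into independent pieces with variances $b_j$, as in Appendix 7.1. The rule $w(S)$ is monotone in each piece. Apply Lemma 1 with the $F_j$ equal to the pieces. By (7),

$$v=D(1-\psi),\qquad u=D\Big(1-\psi\sum_jb_j^2\Big),\qquad \Lambda=\frac{1-\psi}{1-\psi\sum_jb_j^2}\le1 .$$

For finite $n$, take $n$ pieces with $b_j=1/n$. Then

$$\Lambda=\frac{1-\psi}{1-\psi/n},\qquad 1+\frac{1-\Lambda}{n-1}=\frac1{1-\psi/n},$$

so (8) reads $p\le g_n(\psi)$.

For $n=\infty$, split each contribution into $m$ equal increments and let $m\to\infty$. Then $\sum_jb_j^2\to0$ and $\Lambda\to1-\psi$. The bound $p\le\Lambda e^{1-\Lambda}$ gives $p\le g_\infty(\psi)$.

On $(0,1)$, the derivative of $\log g_n$ is $(1-x/n)^{-1}-(1-x)^{-1}<0$. Hence $\psi\le\bar\psi_n(q)$. Since $(1-x/n)^n$ increases in $n$ to $e^{-x}$, we have $g_n\le g_2$, and so $\bar\psi_n\le\bar\psi_2$. Solving $g_2(x)=1-\{x/(2-x)\}^2=1-q$ gives the stated value of $\bar\psi_2$. ∎

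For even or infinite $n$, the weaker conclusion $\psi\le\bar\psi_2(q)$ also follows from (7) and Fei and Ferreira Pinto's inequality, applied to the two halves of $S$.

*Proof of Proposition 6.* Put $V=S-\gamma\pi Z$ and $f(V)=E[\omega\mid V]$. The pair $(V,\omega)$ is independent of $Z$, and selection depends only on $(Z,V)$. Hence $E_R[\omega\mid Z,V]=f(V)$, which implies

$$\operatorname{Cov}_R(Z,\omega)=\operatorname{Cov}_R(Z,f(V)),\qquad \operatorname{Var}_Rf(V)\le\operatorname{Var}_R(\omega).$$

If $\operatorname{Var}_Rf(V)=0$, the bias is zero. Otherwise let $\rho=\operatorname{Corr}_R(Z,f(V))$. Apply Lemma 1 to $(Z,V)$, taking $F_1$ and $F_2$ to be $Z$ and $\pm f(V)$ scaled to unit retained variance. Choose the sign so that $\Lambda=1-|\rho|$. Then (8) gives $p\le1-\rho^2$, that is, $|\rho|\le\sqrt q$. Therefore

$$|\operatorname{Cov}_R(Z,\omega)|\le\sqrt{q\operatorname{Var}_R(Z)\operatorname{Var}_R(\omega)}.$$

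Dividing by $|\operatorname{Cov}_R(Z,T)|$ gives the bound. In Example 1 with $\varepsilon_Y=0$, we have $\omega=\delta_2U$ and $\operatorname{Corr}_R(Z,U)=-\sqrt q$, so equality holds. ∎

### 7.4 Proof of Sharpness (Proposition 5)

*Part (a).* By Proposition 2, the ratio equals $\psi\gamma^2/(1-\psi\gamma^2)$. One-sided truncation is monotone and log-concave, so $0\le\psi\le\bar\psi_2(q)$. The ratio therefore lies in the stated interval.

To attain every value, take $\gamma=1$, $\varepsilon_T=\varepsilon_S=0$, and $\pi=\delta_1=1/\sqrt2$. Let $Z$ and $U$ be the standardized versions of independent copies $\zeta_1,\zeta_2$ of a variable $\zeta$. This model is 2-divisible, and (7) gives

$$\psi=-\frac{4\operatorname{Cov}_R(\zeta_1,\zeta_2)}{E_R(\zeta_1-\zeta_2)^2}.$$

Put $b=\sqrt q$ and fix $c\ge0$. Choose a variable $K\ge1$ with mean $\mu$ and $EK^2=(1+c)\mu^2$; a variable with at most two values suffices. Let $\zeta=0$ with probability $b$, and let $\zeta$ be distributed as $K$ otherwise. Retain a unit when $\zeta_1+\zeta_2\ge1$. The severity is $b^2=q$, and

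$$E_R\zeta_1=\frac{\mu}{1+b},\qquad E_R\zeta_1^2=\frac{(1+c)\mu^2}{1+b},\qquad E_R\zeta_1\zeta_2=\frac{(1-b)\mu^2}{1+b}.$$

It follows that

$$\psi=\frac{2b^2}{(1+b)(b+c)}.$$

As $c$ ranges over $[0,\infty)$, this takes every value in $(0,\bar\psi_2(q)]$.

For the value zero, let $\zeta$ equal $0$ and $1$ with probability $\sqrt p/2$ each, and $-2$ otherwise. Retain a unit when $\zeta_1+\zeta_2\ge0$. This is the product event $\{\zeta_1\ge0,\ \zeta_2\ge0\}$, which has probability $p$. Independence is preserved, so $\psi=0$.

*Part (b).* For finite $n$, let $N$ be binomial with $n$ trials and success odds $\lambda/n$. For $n=\infty$, let $N$ be Poisson with mean $\lambda$. Let $S$ be the standardized version of $-N$, split into contributions with variances $a_i$. Retain a unit when $N\le1$. Then

$$p=\frac{1+\lambda}{(1+\lambda/n)^n}\quad(n<\infty),\qquad p=(1+\lambda)e^{-\lambda}\quad(n=\infty).$$

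In both cases $p$ decreases continuously from 1 to 0 as $\lambda$ increases. Among retained units, $N$ is Bernoulli with mean $\lambda/(1+\lambda)$. Proposition 3 therefore gives $\psi=\lambda/(1+\lambda)$.

Taylor expansion at zero gives

$$q\sim(1-1/n)\lambda^2/2,\qquad 1-g_n(x)\sim(1-1/n)x^2/2 .$$

Hence both $\psi$ and $\bar\psi_n(q)$ are asymptotic to $\sqrt{2q/(1-1/n)}$. In the Poisson case, $\psi>1/2$ exactly when $\lambda>1$, that is, when $q>1-2/e$.

*Part (c).* If $\psi\ge0$, then $p\le(1-\psi)e^{\psi}\le e(1-\psi)$. If $\psi<0$, the bound is immediate. For the example, let $S$ be a standardized Poisson count $N$ with mean $\lambda$, and retain a unit when $N\ge1$. Then $p=1-e^{-\lambda}$, and Proposition 3 gives

$$1-\psi=1-\frac{\lambda}{e^\lambda-1}\sim\frac p2\qquad\text{as }\lambda\to0 .$$

∎
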